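# The worst-case variance of private log-linear importance weights

Claude

*Autonomous unpublished manuscript*

**Abstract** Ji and Elkan release a private dataset of $n$ records by publishing log-linear weights on $m$ public records. Their variance bound holds even when the log-linear model is wrong, but it deteriorates as regularization is weakened to remove bias. We show that no other way of fitting the model removes this conflict. On one public dataset with two features, every $\epsilon$-differentially private mechanism ($\epsilon\le1$) with log-linear weights and bias at most $1/3$ throughout the model has variance $\Omega(\min\{1,\ m/n+m/(n\epsilon)^2\})$ for some private distribution. The example uses feature values that are exponentially small in $m$. For two features the bound is tight up to logarithmic factors. In contrast, for any public dataset with $d$ features, mixing log-linear weights with uniform weights replaces the factor $m$ by a polynomial in $d\log(mn)$, for variance and squared bias together. We do not claim that the mechanisms behind these upper bounds are computationally efficient.

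**Keywords** Differential privacy · Importance weighting · Bias–variance trade-off · Lower bounds

## 1 Introduction

Imagine that a hospital publishes weights that make a public dataset resemble its confidential records. An analyst who uses the weights wants two assurances. If the model behind them is right, answers should be roughly correct. Whether or not the model is right, answers should change little when the release is repeated with a fresh sample of patients. How many patients does the hospital need in order to give both assurances?

Ji and Elkan (2013) address each assurance separately. They fit a logistic regression with ridge penalty $\lambda$, perturb its coefficients $\beta$, and publish weights proportional to $e^{\beta^Tx}$. With $n$ private records, $d$ features and privacy budget $\epsilon$, their Theorem 2 bounds the asymptotic variance of an answer by

$$\frac{\|\alpha\|^2}{\lambda^2}\left(\frac dn+\frac{d(d+1)}{(n\epsilon)^2}\right),$$

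where $\|\alpha\|^2\le d$ for queries with values in $[0,1]$. This bound does not require the model to be right, and does not grow with the number $m$ of public records. Their guarantee of small bias, however, needs $\lambda$ to be small. One might hope that a better loss, penalty or noise distribution would eliminate the factor $1/\lambda^2$.

We show that in the worst case a factor of order $m$ must take its place, already for $d=2$. The obstruction is topological and comes from the form of the weights. We give a matching upper bound for $d=2$, up to logarithmic factors. We also show that one extra parameter, which mixes in uniform weights, makes the dependence on $m$ polylogarithmic for every $d$.

## 2 Framework and related research

The public dataset $E$ is a fixed list of $m\ge2$ records in $[0,1]^d$. The private dataset $D$ consists of $n\ge2$ independent samples from a distribution $p_D$ on $[0,1]^d$. A mechanism $\mathscr K$ maps $D$ to a random probability vector $W$ on $E$. It answers a query $b:[0,1]^d\to[0,1]$ by $W(b)=\sum_{x\in E}W(x)b(x)$.

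The mechanism is $\epsilon$-differentially private if replacing one record of $D$ changes the probability of each set of outputs by a factor of at most $e^\epsilon$ (Dwork et al. 2006). We treat $n$ as public, assume $0<\epsilon\le1$, and write

$$\psi=\frac1n+\frac1{(n\epsilon)^2}.$$

Let $P_\beta$ be the distribution on $E$ proportional to $e^{\beta^Tx}$. Let $\mathcal P=\{P_\beta:\beta\in\mathbb R^d\}$, and let $U=P_0$ be the uniform distribution. When the public distribution is uniform on $E$, the model is well-specified exactly when $p_D\in\mathcal P$. The two assurances correspond to

$$\mathrm{Bias}(\mathscr K)=\sup_{p_D\in\mathcal P,\ b}\big|\mathbb E[W(b)]-p_D(b)\big|,\qquad \mathrm{Var}(\mathscr K)=\sup_{\text{all }p_D,\ b}\mathrm{Var}[W(b)].$$

Weights are *log-linear* if $W\in\mathcal P$. They are *log-concave* if $W$ is the restriction to $E$ of a log-concave function. Logistic regression gives log-linear weights under any penalty, under tempering, and under output or objective perturbation (Chaudhuri et al. 2011). Clipping large weights, or applying the bias correction of Ghalebikesabi et al. (2022), gives weights that are log-concave after normalization.

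General methods for private density estimation (Bun et al. 2019; Afzali et al. 2026) control the distance from the output to $p_D$. They do not bound the variance when $p_D$ is far from the model, since very different outputs may then fit equally well. Straszak and Vishnoi (2019) prove a square-root stability bound for maximum entropy distributions whose supports have bounded facet complexity. Our upper bounds use a different fit, which is Lipschitz and needs no assumption on the geometry of $E$.

Derumigny and Schmidt-Hieber (2023) derive bias–variance trade-offs from inequalities for the change of an expectation, and Lemma 3 below is an inequality of their type. Kamath et al. (2023) study the trade-off for private mean estimation. Those bounds concern variance within a model. Ours concerns the variance outside the model that is forced by keeping the output inside it. Marsden et al. (2021) show a related cost of such *proper* estimators for prediction risk.

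Fixed-point theorems have been used to limit replicability by Chase et al. (2023), Dixon et al. (2023) and Hopkins et al. (2025). Our lower bound applies such a theorem once for each interior public record and then uses a packing argument. This resembles the volume bound on the degree of a Lipschitz map (Gromov 1978). We know of no earlier lower bound of this kind for an exponential family of fixed dimension.

Throughout, $\mathrm{tv}$ is total variation distance and $\mathrm{clip}(y)=\min\{1,\max\{0,y\}\}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3 Lower bound for log-linear weights

Let $J=m-2$. The hard public dataset consists of the origin and points on a hyperbola:

$$o=(0,0),\qquad x_j=(4^{-j},\,4^{j-J})\quad\text{for }0\le j\le J.\tag{1}$$

For $d>2$, append zero coordinates. The following theorem is proved in Appendix A.

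**Theorem 1** *Let $d\ge2$ and $m\ge35$, and let $E$ be the dataset (1). Every mechanism with log-concave weights and $\mathrm{Bias}(\mathscr K)\le1/3$ has*

$$\mathrm{Var}(\mathscr K)\ge c\min\{1,\ m/n\}.$$

*If it is also $\epsilon$-differentially private, then $\mathrm{Var}(\mathscr K)\ge c\min\{1,\ m\psi\}$. Both bounds are witnessed by a counting query and a private distribution supported on three records.*

To see the idea, consider the triangle of private distributions on $o$, $x_0$ and $x_J$. Its boundary consists of limits of well-specified distributions, so the bias condition constrains the mechanism there. By topology, for each $0<i<J$ some distribution in the triangle must cause the mechanism to give constant weight to $x_i$. About $m$ different outputs are thus crowded into a two-dimensional set of inputs. Somewhere, a change of order $1/\sqrt m$ in the input changes an expected answer by a constant.

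For comparison, when all private records lie in $E$, a histogram with Laplace noise is unbiased and has variance $O(1/n+m/(n\epsilon)^2)$. In the worst case, therefore, a two-parameter fit is no less variable than $m$ separate noisy counts.

The theorem also limits every privacy proof that bounds the global sensitivity of the fitted weights.

**Corollary 1** *Let $E$ be as in Theorem 1 and let $n\ge m$. For every deterministic rule with log-concave weights and bias at most $1/3$, some replacement of one record moves the weights by at least $c\sqrt m/n$ in total variation.*

*Proof* If no replacement moves them by more than $S$, the Efron–Stein inequality gives $\mathrm{Var}(\mathscr K)\le nS^2/2$. Apply Theorem 1. □

## 4 Stable importance weighting mechanism

For each subset of $E$ that a halfspace can cut out, fix one such halfspace. Call this finite family $\mathcal H$. For distributions on $[0,1]^d$ define, following Yatracos (1985),

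$$\rho(Q,Q')=\max_{H\in\mathcal H}|Q(H)-Q'(H)|.$$

Always $\rho\le\mathrm{tv}$. Equality holds on $\mathcal P$, because a halfspace cuts out the set $\{P_\beta>P_{\beta'}\}$. A map $F$ from distributions to weights is *$L$-Lipschitz* if $\mathrm{tv}(F(Q),F(Q'))\le L\rho(Q,Q')$.

Algorithm 1 first fits and then perturbs. The fit is a Lipschitz map that nearly fixes $\mathcal P$. The perturbation is the exponential mechanism of McSherry and Talwar (2007).

> **Algorithm 1** Stable importance weighting mechanism
>
> **Require:** Datasets $D$ and $E$, budget $\epsilon$, an $L$-Lipschitz map $F$, and a finite set $\mathcal O$ of weight vectors. Neither $F$ nor $\mathcal O$ depends on $D$.
>
> 1. Compute $F(\hat p)$, where $\hat p$ is the empirical distribution of $D$.
> 2. Draw $W\in\mathcal O$ with probability proportional to $\exp\big(-\epsilon n\,\mathrm{tv}(W,F(\hat p))/(2L)\big)$.
> 3. Publish $W$.

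Let $T=\lceil1+(d+1)\log_2(2m^2n)\rceil=O(d\log(mn))$.

**Theorem 2** *For every $d$ and every $E$, there is an $\epsilon$-differentially private instance of Algorithm 1 whose weights have the form $\theta P_\beta+(1-\theta)U$ with $0\le\theta\le1$, and for which*

$$\mathrm{Bias}(\mathscr K)^2+\mathrm{Var}(\mathscr K)\le CT^{12}\psi.$$

The proof is in Appendix B. It constructs a stable log-linear fit near the model, and lowers $\theta$ to zero farther away. Such weights resemble the defensive mixtures of Hesterberg (1995). Ji and Elkan move weights towards uniformity by shrinking $\beta$. By Theorems 1 and 2, averaging with $U$ can be exponentially better than any rule for shrinking $\beta$.

**Theorem 3** *For $d=2$ and every $E$, there is an $\epsilon$-differentially private instance of Algorithm 1 with log-linear weights for which*

$$\mathrm{Bias}(\mathscr K)^2+\mathrm{Var}(\mathscr K)\le T^Cm\psi.$$

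Once the right side is at most $1/9$, this mechanism meets the bias condition of Theorem 1 and matches its bound up to the factor $T^C$.

The proof, in Appendix C, must move from the fit to $U$ without leaving $\mathcal P$. Shrinking $\beta$ along its ray is too unstable, because about $m$ essentially different rays can pass close to one fit. We divide the rays into about $\sqrt m$ blocks and allow one round trip to $U$ for each block. Up to logarithmic factors, this gives a Lipschitz constant of $\sqrt m$.

## 5 Discussion

Fix $d=2$, the budget $\epsilon$, and a small constant target for bias and variance. In the worst case over $E$, log-linear weights then need a number of private records that is linear in $m$, up to logarithmic factors. Mixtures with uniform weights need only a polylogarithmic number.

Theorem 1 does not contradict the results of Ji and Elkan. It shows that their two guarantees cannot be combined into one that is uniform over public datasets and coefficient vectors. Repeating the public records does not help: with equally many copies of each record in (1), the proof is unchanged, and $m$ counts distinct records.

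The results have limits. The example requires small bias at coefficient vectors of norm exponential in $m$, so it says little about coefficients of moderate size. It does not assert that the variance is large on well-specified data. The upper bounds use nets of size $(mn)^{O(d)}$, and the powers of $T$ are not optimized. For $d\ge3$ we do not know whether log-linear weights can match Theorem 1.

## Appendix A: Proof of the lower bound

It suffices to take $d=2$. Let $\mathcal T$ be the set of distributions $q=(q_0,q_1,q_2)$ on the records $o,x_0,x_J$. For a distribution $q$ on $E$, let $\mu_q=\mathbb E[W]$ when $p_D=q$. This is a polynomial in $q$. Let $\sigma^2$ be the supremum of $\mathrm{Var}[W(A)]$ over $q\in\mathcal T$ and $A\subseteq E$. Given $0<i<J$, split $E$ into

$$A_0=\{o\},\qquad A_1=\{x_j:j<i\},\qquad A_2=\{x_j:j\ge i\}.$$

The slopes of the vectors $x_j$ increase with $j$. So for $1\le a\le i$ and $1\le a'\le J-i$,

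$$x_i=s\,x_{i-a}+s'x_{i+a'}\quad\text{with }0<s\le4^{-a},\quad0<s'\le4^{-a'}.\tag{2}$$

The two upper bounds come from the first and second coordinates respectively. In particular, $x_i$ is interior to the triangle with vertices $o,x_0,x_J$.

**Lemma 1** *If $W$ is log-concave and $W(A_k)\ge1/4$ for $k=0,1,2$, then $W(x_i)\ge1/8$.*

*Proof* Suppose not. Then the records $x_j$ with $j>i$ have total weight at least $1/8$. Since $\sum_{a\ge1}2^{-a}=1$, there are $a,a'\ge1$ with $W(x_{i-a})\ge2^{-a}/4$ and $W(x_{i+a'})\ge2^{-a'}/8$. Log-concavity and (2) give

$$W(x_i)\ge W(o)^{1-s-s'}W(x_{i-a})^sW(x_{i+a'})^{s'}\ge\tfrac14\,2^{-as-(a'+1)s'}\ge\tfrac14\,2^{-3/4}>\tfrac18,$$

a contradiction. □

**Lemma 2** *Suppose the weights are log-concave, the bias is at most $1/3$, and $\sigma^2\le1/864$. Then for every $0<i<J$ there is $q^{(i)}\in\mathcal T$ with $\mu_{q^{(i)}}(x_i)\ge1/16$.*

*Proof* Every distribution on two of the three vertices is a limit of members of $\mathcal P$. Indeed, choose $\beta$ to give the two vertices any desired ratio of weights, and add a large multiple of the outer normal of their edge. By continuity and the bias condition, $q_k=0$ therefore implies $\mu_q(A_k)\le1/3$.

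Let $Z_k=\{q\in\mathcal T:\mu_q(A_k)\ge1/3\}$. If $q$ is supported on the vertices indexed by $S$, then $\sum_{k\in S}\mu_q(A_k)\ge|S|/3$, so $q\in\bigcup_{k\in S}Z_k$. The theorem of Knaster, Kuratowski and Mazurkiewicz (1929) says that closed sets which cover the faces of a simplex in this way have a common point. Call it $q^{(i)}$.

At this point all three values $\mu_{q^{(i)}}(A_k)$ equal $1/3$. By Chebyshev's inequality, some $W(A_k)$ is below $1/4$ with probability at most $3\cdot144\sigma^2\le1/2$. Now apply Lemma 1. □

Let $\angle(q,q')$ be the angle between the unit vectors $\sqrt q$ and $\sqrt{q'}$. Put $g=\sqrt n$ for a general mechanism, and $g=\min\{\sqrt n,2n\epsilon\}$ for a private one.

**Lemma 3** *For $q,q'\in\mathcal T$ and $A\subseteq E$, we have $|\mu_q(A)-\mu_{q'}(A)|\le4\sigma g\,\angle(q,q')$.*

*Proof* By subdividing the great-circle arc, we may assume that the angle is as small as we like. Let $R,R'$ be densities of the two laws of $W(A)$, and let $h=\|\sqrt R-\sqrt{R'}\|_2$. Tensorization and data processing for Hellinger distance give $h\le\sqrt n\,\angle(q,q')$.

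For a private mechanism, the probability of an event varies by a factor of at most $e^\epsilon$ as one record varies. Changing the law of that record from $q$ to $q'$, or back, therefore multiplies the probability by at most $1+(e^\epsilon-1)\mathrm{tv}(q,q')$. Since $\mathrm{tv}(q,q')\le\angle(q,q')$, changing all $n$ records gives $|\ln(R'/R)|\le\xi:=2n\epsilon\,\angle(q,q')$. Hence $h\le e^{\xi/2}-1\le\xi$.

In both cases $h\le g\,\angle(q,q')\le1/2$. Let $v$ be the distance between the two means and $y_0$ their midpoint. By Cauchy–Schwarz,

$$v=\left|\int(y-y_0)(\sqrt R-\sqrt{R'})(\sqrt R+\sqrt{R'})\right|\le2h\sqrt{\sigma^2+v^2/4}\le h(2\sigma+v).$$

Thus $v\le4\sigma h$. □

*Proof of Theorem 1* We may assume $\sigma^2\le1/864$. Partition $\mathcal T$ into at most $\lfloor(m-3)/32\rfloor$ pieces of angular diameter at most $C/\sqrt m$. Some piece contains $q^{(i)}$ for at least 32 of the $m-3$ indices $i$.

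Take any $q$ in that piece. The entries of $\mu_q$ sum to one, so one of those indices has $\mu_q(x_i)\le1/32$. Lemmas 2 and 3 give

$$\tfrac1{32}\le\mu_{q^{(i)}}(x_i)-\mu_q(x_i)\le C\sigma g/\sqrt m.$$

Hence $\sigma^2\ge cm/g^2$, which proves both bounds. □

## Appendix B: Weights mixed with uniform weights

**Lemma 4** *There is a set $\mathcal N\subseteq\mathcal P$ of size at most $2^{T-1}$ such that every member of $\mathcal P$ is within $1/(2n)$ of $\mathcal N$.*

*Proof* Classify $P$ by which inequalities $P(x)\ge i/(mn)$ hold, for $x\in E$ and $1\le i\le mn$. These are $m^2n$ linear inequalities in the $d+1$ coefficients of the affine function $\ln P$. So there are at most $(m^2n+1)^{d+1}$ classes. Members of one class differ by at most $1/(mn)$ at each record. Take one member from each class. □

The next lemma is the ball-growing argument of Awerbuch and Peleg (1990) and Linial and Saks (1993).

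**Lemma 5** *For every $r>0$, the set $\mathcal N$ can be partitioned into clusters, colored with $T$ colors, such that each cluster lies within $Tr$ of a center in $\mathcal N$, and clusters of one color are more than $r$ apart.*

*Proof* Among the available points choose a center. Take the least $i\ge0$ for which the ball of radius $(i+1)r$ has at most twice as many available points as the ball of radius $ir$. Then $i\le T$. Make the smaller ball a cluster, postpone the rest of the larger ball to the next color, and repeat. Each color postpones at most half of its points, so $T$ colors suffice. □

Define $\Delta(Q)=1/n+\min_{P\in\mathcal N}\rho(Q,P)$ and $r_0=2^{-14}T^{-2}$. The next proof uses cutoff functions at several scales, as in Lipschitz extension theory (Lee and Naor 2005; Lang and Schlichenmaier 2005). The main difficulty is to combine nearby members of $\mathcal P$ stably. A geometric mean stays in $\mathcal P$, but it can react violently to a tiny change in its exponents.

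**Lemma 6** *There is a $CT^5$-Lipschitz map $\Pi:\{Q:\Delta(Q)\le r_0\}\to\mathcal P$ with $\rho(\Pi(Q),Q)\le CT^2\Delta(Q)$.*

*Proof* **Cutoffs.** For each integer power $r$ of two, apply Lemma 5 with separation $6r$. Index all the resulting clusters by $j$, with scale $r_j$ and center $P_j$. Let $\Delta_j(Q)$ be $1/n$ plus the $\rho$-distance from $Q$ to cluster $j$, and put

$$s_j(Q)=\mathrm{clip}\big(\min\{2\Delta(Q)/r_j-1,\ 3-\Delta_j(Q)/r_j\}\big).$$

Call $j$ active if $s_j>0$. Then $r_j/2<\Delta\le\Delta_j<3r_j$, so at most three scales are active. Active clusters of one scale have different colors, so at most $3T$ clusters are active. Their centers are within $18T\Delta$ of $Q$. Moreover some $s_j$ equals one: take the scale with $r_j\le\Delta<2r_j$ and the cluster of a nearest net point.

**Definition of $\Pi$.** Let $k=6T$, $M=\ln(mn)$ and $\eta_j=336Tr_j$. Let $\Lambda_j=\{x\in E:P_j(x)<e^{-M}\}$ and $\nu_s(x)=e^{-M}+\sum_is_iP_i(x)$. Define

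$$\kappa_j(t,s)=t+\frac1{12k\eta_j}\sum_{x\in\Lambda_j}\nu_s(x)\big(1-P_j(x)^{t/(kM)}\big).$$

We have $\kappa_j(0,s)=0$ and $\partial_t\kappa_j\ge1$. So $\kappa_j(t_j,s)=s_j$ has a unique solution $t_j\ge0$, which is smooth in $s$ and vanishes when $s_j=0$. Put

$$\tau=\sum_jt_j,\qquad f=\prod_jP_j^{\,t_j/\tau},\qquad\Pi=f/\|f\|_1\in\mathcal P.$$

**Nearby inputs.** Write $\Delta=\Delta(Q)$ and suppose $\rho(Q,Q')\le\Delta/2$. Let $s$ move linearly from $s(Q)$ to $s(Q')$ in unit time. At most $k$ indices are involved, and we consider only these. Each has $\Delta/6<r_j<3\Delta$ and $\rho(Q,P_j)\le28T\Delta$. Consequently

$$\mathrm{tv}(P_i,P_j)\le\eta_j\le\eta:=1008T\Delta,\qquad k\eta\le\tfrac12,\qquad\|\dot s\|_1\le12k\rho(Q,Q')/\Delta.$$

Since $P_j(\Lambda_j)\le1/n\le\eta_j$, we get $P_i(\Lambda_j)\le2\eta_j$ and $\nu_s(\Lambda_j)\le3k\eta_j$. Thus $s_j-1/4\le t_j\le s_j$. At each time some $s_j$ is at least $1/2$, so $1/4\le\tau\le k$.

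The function $f$ lies between $\min_jP_j$ and $\sum_j(t_j/\tau)P_j$. Therefore

$$\tfrac12\le\|f\|_1\le1,\qquad\|f-P_j\|_1\le2k\eta,\qquad f\le4\nu_s,\qquad\mathrm{tv}(\Pi,P_j)\le k\eta.$$

Taking $Q'=Q$ proves the claimed bound on $\rho(\Pi(Q),Q)$.

Next, $\partial f/\partial t_j=\tau^{-1}f\ln(P_j/f)$. We bound $f|\ln(P_j/f)|$ in three cases.

- Where $f\le P_j$, it is at most $P_j-f$.
- Where $f>P_j\ge e^{-M}$, it is at most $(1+M)(f-P_j)$.
- The remaining records lie in $\Lambda_j$, and there it is at most $f\ln(1/P_j)$.

For the last case, use $f\le4\nu_s$, $f\le P_j^{t_j/k}$ and $\nu_s\ge e^{-M}$ to obtain

$$f=f^{1-1/M}f^{1/M}\le4e\,\nu_sP_j^{\,t_j/(kM)}.$$

Comparison with the derivative of $\kappa_j$ gives $\sum_{\Lambda_j}f\ln(1/P_j)\le48e\,k^2M\eta_j\,\partial_t\kappa_j$. Summing the three cases,

$$\|\partial f/\partial t_j\|_1\le Ck^2M\eta\ \partial_t\kappa_j.\tag{3}$$

Differentiating $\kappa_j(t_j,s)=s_j$, and using $0\le\partial\kappa_j/\partial s_i\le1/(6k)$, gives $\sum_j\partial_t\kappa_j\,|\dot t_j|\le2\|\dot s\|_1$. With (3), this yields

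$$\|\dot f\|_1\le Ck^2M\eta\|\dot s\|_1\le CT^5\rho(Q,Q').$$

Normalizing $f$ costs only a constant factor.

**Distant inputs.** If $\rho(Q,Q')>\Delta(Q)/2$, then both $\Delta(Q)$ and $\Delta(Q')$ are at most $3\rho(Q,Q')$. The triangle inequality through $Q$ and $Q'$ gives $\mathrm{tv}(\Pi(Q),\Pi(Q'))\le CT^2\rho(Q,Q')$. □

**Lemma 7** *Let $F$ be $L$-Lipschitz, with $L\ge1$ and $\mathrm{tv}(F(P),P)\le L/n$ on $\mathcal P$. Suppose that $|\mathcal O|\le4^T$ and that every value of $F$ is within $2/n$ of $\mathcal O$. Then Algorithm 1 is $\epsilon$-differentially private and $\mathrm{Bias}^2+\mathrm{Var}\le CL^2T^2\psi$.*

*Proof* Replacing a record moves $F(\hat p)$ by at most $L/n$. Each unnormalized probability in Step 2, and their sum, changes by a factor of at most $e^{\epsilon/2}$. This proves privacy.

Comparison with the best member of $\mathcal O$ shows that

$$\Pr\left[\mathrm{tv}(W,F(\hat p))>\frac2n+\frac{2L(\ln|\mathcal O|+z)}{n\epsilon}\right]\le e^{-z}.$$

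Also $|\mathcal H|\le(m+1)^{d+1}\le2^T$, so Hoeffding's inequality and a union bound give $\mathbb E[\rho(\hat p,p_D)^2]\le CT/n$. Hence, for every $p_D$,

$$\mathbb E\big[\mathrm{tv}(W,F(p_D))^2\big]\le CL^2T^2\psi.$$

This bounds every variance, because $F(p_D)$ is not random. With the assumption on $F(P)$, it also bounds the bias. □

*Proof of Theorem 2* Let $\theta(Q)=\mathrm{clip}(2-2\Delta(Q)/r_0)$. Put $F=\theta\Pi+(1-\theta)U$, with $F=U$ outside the domain of $\Pi$. This map is $CT^5$-Lipschitz.

For $P\in\mathcal P$ we have $\Delta(P)\le2/n$. If $n\ge4/r_0$, then $\theta(P)=1$ and Lemma 6 gives $\mathrm{tv}(F(P),P)\le CT^2/n$. For smaller $n$ this bound is trivial. Apply Lemma 7 with

$$\mathcal O=\{\theta P+(1-\theta)U:\ P\in\mathcal N,\ \theta\in\{0,1/n,\dots,1\}\}.\qquad\square$$

## Appendix C: Log-linear weights with two features

The first lemma is a smoothing device in the manner of Johnson et al. (1986).

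**Lemma 8** *Let $a_j$ be at most $2^T$ real functions that are 1-Lipschitz for $\rho$. On the set where $\min_ja_j\le r$, there is a probability vector $\pi(Q)$ supported on $\{j:a_j(Q)<2r\}$, with $\|\pi(Q)-\pi(Q')\|_1\le4T\rho(Q,Q')/r$.*

*Proof* Put $y_j=\max\{0,2-a_j/r\}$ and $\pi_j=(y_j/\|y\|_T)^T$. The vector $y$ is $(2/r)$-Lipschitz in the $\ell_T$ norm, and $\|y\|_T\ge1$. Normalizing it costs a factor of two. By Hölder's inequality, taking $T$th powers is $T$-Lipschitz from the unit ball of $\ell_T$ to $\ell_1$. □

From now on $d=2$. Let $h(P)=\mathrm{KL}(P\|U)$.

**Lemma 9**

*(a) If a set of parameters gives distributions within $r$ of $P$, then its convex hull gives distributions within $3r$ of $P$.*

*(b) For $0\le t\le1$, we have $\mathrm{tv}(P_\beta,P_{t\beta})^2\le h(P_\beta)-h(P_{t\beta})$.*

*(c) We have $|h(P)-h(P')|\le3T\sqrt{\mathrm{tv}(P,P')}$.*

*Proof* (a) By Carathéodory's theorem, $P_\beta$ is a normalized geometric mean of three of the given distributions. The normalizer is at most one, so $P_\beta$ dominates their pointwise minimum.

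(b) The right side equals $\mathrm{KL}(P_\beta\|P_{t\beta})+t\,(P_\beta-P_{t\beta})(\beta^Tx)$. The last term is nonnegative, since the mean of $\beta^Tx$ under $P_{t\beta}$ is nondecreasing in $t$. Apply Pinsker's inequality.

(c) Let $v=\mathrm{tv}(P,P')$. Fano's inequality for an optimal coupling bounds the difference of entropies by $v\ln m$ plus the binary entropy of $v$. The latter is at most $2\sqrt v$. □

Now let $\eta=T^{-C_1}$, where the absolute constant $C_1$ is chosen last. Assume $n\ge4/\eta$, since otherwise always publishing $U$ proves Theorem 3. For distributions or numbers, write $X\approx Y$ if their distance is at most $T^C\eta^c$, with $C$ and $c$ independent of $C_1$. We chain this relation only a bounded number of times.

The next proof is the sampling argument used for shallow packings (Dutta et al. 2016).

**Lemma 10** *The family $\mathcal P$ has an $\eta$-net $\mathcal M$ of size at most $Cm(T/\eta)^3$.*

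*Proof* Take a maximal set $\mathcal M\subseteq\mathcal P$ with pairwise distances above $\eta$. Lemma 4 gives $|\mathcal M|\le2^T$. Let $k=\lceil6T/\eta\rceil$, and draw $mk$ independent uniform points $(x,z)$ from $E\times(0,1]$. Let $S_P$ contain those with $z\le P(x)$.

For each $P$, a Chernoff bound gives $\Pr[|S_P|>2k]\le e^{-k/3}$. For distinct members of $\mathcal M$, we have $\Pr[S_P=S_{P'}]\le e^{-2\eta k}$. So for some draw the sets $S_P$, $P\in\mathcal M$, are distinct and have size at most $2k$.

In the coordinates $(x,\ln z)$, each $S_P$ is cut out by a halfspace. Halfspaces cut $O(Nk^2)$ subsets of size at most $2k$ from $N$ points in $\mathbb R^3$ (Clarkson and Shor 1989). Take $N=mk$. □

Fix a parameter for each member of $\mathcal N$, and a closed disc $B$ centered at zero that contains all these parameters. For a direction $\phi$ and a number $y\ge0$, let $R(\phi,y)$ be a distribution $P_\beta$, with $\beta$ on the radius of $B$ in direction $\phi$, for which $h(P_\beta)$ is closest to $y$. In particular $R(\phi,0)=U$.

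**Lemma 11** *Let $\ell=\lceil\sqrt{2|\mathcal M|}\,\rceil$. The circle of directions can be parametrized by $\mathbb R/\ell^2\mathbb Z$ so that $|\phi-\phi'|\le1$ and $y\approx y'$ imply $R(\phi,y)\approx R(\phi',y')$.*

*Proof* For $P\in\mathcal M$, let $V_P$ be the convex hull of $\{\beta\in B:\mathrm{tv}(P_\beta,P)\le\eta\}$. The directions whose radii meet $V_P$ form an arc, possibly empty or the whole circle. Choose the parametrization so that all endpoints of these arcs are integers.

Two radii with directions strictly between the same consecutive integers meet the same sets $V_P$. By Lemma 9(a), each distribution on one radius is within $4\eta$ of a distribution on the other. By continuity, this holds with $8\eta$ whenever $|\phi-\phi'|\le1$.

Let $H_\phi$ be the maximum of $h$ on radius $\phi$, so that $h(R(\phi,y))=\min\{y,H_\phi\}$. Lemma 9(c) gives $H_\phi\approx H_{\phi'}$. Take $P'\approx R(\phi,y)$ on radius $\phi'$. Then $h(P')\approx\min\{y',H_{\phi'}\}$, and Lemma 9(b) gives $P'\approx R(\phi',y')$. □

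**Lemma 12** *Let $\gamma=\eta^2/(14\ell T)$. There is a map $G$ from all distributions to $\mathcal P$ such that $\rho(Q,Q')\le\gamma$ implies $G(Q)\approx G(Q')$, and $\Delta(Q)\le\eta$ implies $\rho(G(Q),Q)\approx0$.*

*Proof* If $\Delta(Q)>3\eta$, put $G(Q)=U$. Otherwise let $P_Q$ be a nearest member of $\mathcal N$, and let $K_Q$ be the convex hull of $\{\beta\in B:\rho(Q,P_\beta)\le10\eta\}$. By Lemma 9(a), $P_\beta\approx P_Q$ throughout $K_Q$. If $0\in K_Q$, again put $G(Q)=U$.

In the remaining case, the directions of $K_Q$ form a proper arc. Lift it to a real interval $I_Q$ of length less than $\ell^2$. Lemmas 9 and 11 give

$$R(\phi,h(P_Q))\approx P_Q\quad\text{whenever }\phi\text{ is within 1 of }I_Q.\tag{4}$$

Apply Lemma 8, with $r=4\eta$, to the distances from $Q$ to the members of $\mathcal N$. This gives weights $\pi_j$ on parameters in $K_Q$, with directions $\phi_j\in I_Q$.

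**A path from $P_Q$ to $U$.** For each integer $a$ define

$$y_a=\sum_j\pi_j\,\mathrm{clip}(\phi_j/\ell-a),\qquad u_a=\mathrm{clip}(\ell y_a),\qquad v_a=\mathrm{clip}\big(1-\ell(1-y_a)\big).$$

Each real time $z$ has a *direction* and a *level*:

- On the leg $2a\le z<2a+1$, the direction is $\ell(a+y_a)$, and the level moves linearly from $u_a$ to $v_a$.
- On the leg $2a+1\le z<2a+2$, the direction is $\ell(a+1)$, and the level moves linearly from $v_a$ to $u_{a+1}$.

Let $\Gamma_Q(z)=P_Q$ if the level is one. Otherwise let $\Gamma_Q(z)=R(\text{direction},\ \text{level}\cdot h(P_Q))$. We claim:

$(*)$ On each leg, either the direction is within 1 of $I_Q$, or the level is constantly zero or constantly one.

Consider a leg of the first kind. If $y_a\in\{0,1\}$, then $u_a=v_a=y_a$. Otherwise $I_Q$ meets $[\ell a,\ell(a+1)]$. The direction is an average of projections of points of $I_Q$ onto this interval, so it lies in $I_Q$.

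Consider a leg of the second kind with $\ell(a+1)\notin I_Q$. If $I_Q$ lies to the right of $\ell(a+1)$, then $v_a=1$ and $y_{a+1}>0$. Either $u_{a+1}=1$, or $0<\ell y_{a+1}<1$. In the latter case the next leg has its direction in $I_Q$ and within 1 of $\ell(a+1)$. If $I_Q$ lies to the left, then $u_{a+1}=0$ and $y_a<1$. Either $v_a=0$, or $0<\ell(1-y_a)<1$ and the previous leg serves in the same way. This proves $(*)$.

The path has no large jump between legs. At time $2a+1$, either the level is zero on both sides or the two directions differ by less than 1. At time $2a$, either the level is one on both sides or the directions differ by less than 1. So the values at the two adjoining ends are $\approx$ each other, by Lemma 11.

**Definition of $G$.** Let $\bar\phi=\sum_j\pi_j\phi_j$, and put $G(Q)=\Gamma_Q(z(Q))$, where

$$z(Q)=2\bar\phi/\ell+(2\ell+4)\big(2\,\mathrm{clip}(\Delta(Q)/\eta-1)-1\big).$$

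Changing the lift by $\ell^2$ shifts both the path and $z(Q)$ by $2\ell$, so $G$ does not depend on the lift.

Every $\phi_j$ is within $\ell^2$ of $\bar\phi$. Let $a=\lfloor z(Q)/2\rfloor$. If $\Delta(Q)\le\eta$, then $y_a=y_{a+1}=1$ and $G(Q)=P_Q$. If $\Delta(Q)\ge2\eta$, then $y_a=y_{a+1}=0$ and $G(Q)=U$. Since $U\approx P_Q$ when $0\in K_Q$, the second assertion of the lemma follows.

**Stability.** Let $\rho(Q,Q')\le\gamma$. If either value of $\Delta$ exceeds $3\eta$, both outputs are $U$. Otherwise $P_Q\approx P_{Q'}$ and $h(P_Q)\approx h(P_{Q'})$. If either hull contains zero, both divergences are $\approx0$, and both outputs are $\approx U$.

In the remaining case, the convex set $K_Q\cap K_{Q'}$ contains all parameters used by $\pi(Q)$ or $\pi(Q')$. Choose lifts that agree on it. We have $\|\pi(Q)-\pi(Q')\|_1\le T\gamma/\eta$. So at any fixed time the two directions differ by at most $\eta$, as do the two levels. Also $|z(Q)-z(Q')|\le\eta$.

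Now compare any two points of these paths whose directions and levels are within $\eta$. If both levels are below one, their values are $\approx$ by Lemma 11. If both equal one, the values are among $P_Q$ and $P_{Q'}$. If exactly one equals one, the other lies in $[1-\eta,1)$, and its value is $\approx P_Q$ by $(*)$, (4) and Lemma 11.

Apply this comparison to change $Q$ into $Q'$ at time $z(Q)$. Then apply it on each leg to move to time $z(Q')$, crossing at most one junction. We obtain $G(Q)\approx G(Q')$. □

*Proof of Theorem 3* Round the values of $G$ to $\mathcal N$, which preserves Lemma 12. For each value $P$ of $G$, let $a_P(Q)$ be the $\rho$-distance from $Q$ to $G^{-1}(P)$. Apply Lemma 8 with $r=\gamma/2$, and put $\bar G(Q)=\sum_P\pi_P(Q)P$. This map is $(8T/\gamma)$-Lipschitz, and Lemma 12 gives $\bar G(Q)\approx G(Q)$.

With $\theta=\mathrm{clip}(2-2\Delta(Q)/\eta)$, define

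$$F(Q)=\Pi\big(\theta Q+(1-\theta)\bar G(Q)\big).$$

If $\theta>0$ then $\rho(Q,G(Q))\approx0$. So the argument of $\Pi$ always has $\Delta\le T^C\eta^c$. Choose $C_1$ large enough that this is at most $r_0$.

Then $F$ is defined everywhere and takes values in $\mathcal P$. By Lemmas 6 and 10, it is $L$-Lipschitz with $L=CT^6/\gamma\le T^C\sqrt m$. For $P\in\mathcal P$ we have $\theta=1$, so $\mathrm{tv}(F(P),P)\le CT^2/n$. Lemma 7 with $\mathcal O=\mathcal N$ completes the proof. □

## References

Afzali, M., Ashtiani, H., Bie, A., Kamath, G., Liu, P., Mouzakis, A., & Singhal, V. (2026). Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878.

Awerbuch, B., & Peleg, D. (1990). Sparse partitions. In *FOCS*.

Bun, M., Kamath, G., Steinke, T., & Wu, Z. S. (2019). Private hypothesis selection. In *NeurIPS*.

Chase, Z., Moran, S., & Yehudayoff, A. (2023). Stability and replicability in learning. In *FOCS*.

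Chaudhuri, K., Monteleoni, C., & Sarwate, A. D. (2011). Differentially private empirical risk minimization. *Journal of Machine Learning Research*, *12*, 1069–1109.

Clarkson, K. L., & Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, *4*, 387–421.

Derumigny, A., & Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Annals of Statistics*, *51*. arXiv:2006.00278.

Dixon, P., Pavan, A., Vander Woude, J., & Vinodchandran, N. V. (2023). List and certificate complexities in replicable learning. In *NeurIPS*.

Dutta, K., Ezra, E., & Ghosh, A. (2016). Two proofs for shallow packings. *Discrete & Computational Geometry*, *56*.

Dwork, C., McSherry, F., Nissim, K., & Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. In *TCC*.

Ghalebikesabi, S., Wilde, H., Jewson, J., Doucet, A., Vollmer, S., & Holmes, C. (2022). Mitigating statistical bias within differentially private synthetic data. In *UAI*. arXiv:2108.10934.

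Gromov, M. (1978). Homotopical effects of dilatation. *Journal of Differential Geometry*, *13*, 303–310.

Hesterberg, T. (1995). Weighted average importance sampling and defensive mixture distributions. *Technometrics*, *37*, 185–194.

Hopkins, M., Impagliazzo, R., & Ye, C. (2025). Approximate replicability in learning. arXiv:2510.20200.

Ji, Z., & Elkan, C. (2013). Differential privacy based on importance weighting. *Machine Learning*. doi:10.1007/s10994-013-5396-x.

Johnson, W. B., Lindenstrauss, J., & Schechtman, G. (1986). Extensions of Lipschitz maps into Banach spaces. *Israel Journal of Mathematics*, *54*, 129–138.

Kamath, G., Mouzakis, A., Regehr, M., Singhal, V., Steinke, T., & Ullman, J. (2023). A bias-accuracy-privacy trilemma for statistical estimation. arXiv:2301.13334.

Knaster, B., Kuratowski, C., & Mazurkiewicz, S. (1929). Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe. *Fundamenta Mathematicae*, *14*, 132–137.

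Lang, U., & Schlichenmaier, T. (2005). Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions. *International Mathematics Research Notices*, *2005*(58).

Lee, J. R., & Naor, A. (2005). Extending Lipschitz functions via random metric partitions. *Inventiones Mathematicae*, *160*, 59–95.

Linial, N., & Saks, M. (1993). Low diameter graph decompositions. *Combinatorica*, *13*, 441–454.

Marsden, A., Duchi, J., & Valiant, G. (2021). On misspecification in prediction problems and robustness via improper learning. arXiv:2101.05234.

McSherry, F., & Talwar, K. (2007). Mechanism design via differential privacy. In *FOCS*.

Straszak, D., & Vishnoi, N. K. (2019). Maximum entropy distributions: bit complexity and stability. In *COLT*. arXiv:1711.02036.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, *13*, 768–774.
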